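\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cF{\mathscr{F}}
\def\cG{\mathscr{G}}
\def\eps{\varepsilon}
\def\lmin{\lambda_{\min}}
\def\xmin{x_{\min}}
\def\bk{\bar{\kappa}}
\def\bi{\mathbf{i}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\MoM}{MoM}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Minimax Budget of Adaptive Crowdsourcing:\\ Finite-Sample Rates and the Exact Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A requester on a crowdsourcing platform buys noisy answers to $m$ binary tasks and wants an average error of at most $\eps$. When tasks differ in difficulty, she saves money by assigning them adaptively. Under the generalized Dawid-Skene model, Khetan and Oh showed that the required budget is of order $m\log(1/\eps)/(\lambda\sigma^2)$, where $\lambda$ and $\sigma^2$ are the collective qualities of the tasks and of the crowd. Their guarantee is asymptotic, relies on an oracle, and assumes that all difficulties are within a constant factor of each other.

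We remove these assumptions and determine the minimax budget up to constant factors for every number of tasks, batch size, target error and range of difficulties. The upper bound has a universal constant, and it is tight whenever $\lambda$ is bounded away from one. The earlier rate holds under three explicit conditions, none of which can be dropped. One of them reflects a new obstruction: when only a few hard tasks remain, learning the reliability of an arriving worker costs far more than her answers to those tasks. When the three conditions hold with a growing margin and $\eps\to0$, we also find the exact leading constant. It is given by a binary Kullback-Leibler divergence and is at least ten times smaller than the constant previously guaranteed.
\end{abstract}

\section{Introduction}

Labels bought on a crowdsourcing platform are cheap and unreliable. The usual remedy is to show each task to several workers, and the bill grows with the number of answers. The basic question is how many answers a given accuracy requires.

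Two kinds of heterogeneity shape the answer. Tasks differ in difficulty, so the {\em task assignment} should retire easy tasks early and keep buying answers for hard ones. Workers differ in reliability, so the {\em inference algorithm} should weigh their answers unequally. These two goals interfere. A worker does not return, and the only evidence on her reliability is the one batch of tasks that she answers. As easy tasks are retired, the batches become shorter and harder, and this evidence fades.

Khetan and Oh \cite{KO16} analyzed adaptive assignment in a limit where this interference is invisible: the number of tasks tends to infinity and the difficulties are all comparable. However, the gain of adaptivity that they identify is large only when the difficulties are not comparable. We determine the trade-off between budget and accuracy without either restriction.

\subsection{Model and problem formulation}

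\noindent{\bf Task assignment and inference.}
There are $m$ binary tasks, and workers arrive one at a time. Worker $j$ receives a nonempty batch $T_j\subseteq[m]$ of at most $r$ tasks, gives an answer $A_{ij}\in\{\pm1\}$ for each $i\in T_j$, and leaves. A {\em scheme} uses the past answers and its own randomness to choose each batch, to decide when to stop, and to output labels $\hat t_i$. Its budget is $\Gamma=\E\sum_j|T_j|$. Taking $r=m$ gives the setting of \cite{KO16}. No task with a known answer is available.

\bigskip\noindent{\bf Worker responses.}
In the generalized Dawid-Skene model \cite{DS79,ZLPMS15,KO16}, task $i$ has a parameter $\theta_i\in[-1,1]$ and worker $j$ has a parameter $w_j\in[-1,1]$. These are $2q_i-1$ and $2p_j-1$ in the notation of \cite{KO16}. Given the parameters, the answers are independent, with
\[
\P[A_{ij}=\pm1\mid\theta,w]=\tfrac12(1\pm\theta_iw_j).
\]
The true label is $t_i=\sign\theta_i$.

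\bigskip\noindent{\bf Prior distributions.}
The $w_j$ are i.i.d.\ from $\cF$, and the $\theta_i$ are i.i.d.\ from $\cG$, independently of the workers. We call $(\cF,\cG)$ {\em admissible} if
\begin{equation}\label{eq:class}
\E w=\mu,\qquad \E w^2=\sigma^2,\qquad \E\,\theta^{-2}=1/\lambda,\qquad \theta^2\ge\lmin\ \text{almost surely}.
\end{equation}
The scheme knows these four numbers and nothing else about the priors. The value $\lmin=0$ is allowed and permits arbitrarily hard tasks. Throughout,
\[
2\le r\le m,\quad 0<\mu\le\sigma\le1,\quad 0<\lambda\le1,\quad 0\le\lmin\le\lambda,\quad 0<\eps\le1/4 .
\]

\medskip\noindent{\bf Performance measure.}
The {\em minimax budget} $\Gamma^*$ is the infimum of the values $\Gamma$ for which one scheme has, under every admissible pair, budget at most $\Gamma$ and
\[
P_{\rm error}\equiv\frac1m\sum_{i=1}^m\P[\hat t_i\ne t_i]\le\eps .
\]

\subsection{Related work}

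For equally easy tasks ($\lambda=1$), Karger, Oh and Shah \cite{KOS14} identified the rate $m\log(1/\eps)/\sigma^2$ and attained it non-adaptively. Their upper bound already deteriorates for batches shorter than $1/\sigma^2$. For the same classical model, Gao, Lu and Zhou \cite{GLZ16} found the exact non-adaptive error exponent, and sequential policies were studied in \cite{LCCLY17,MTJ19}. Ho, Jabbari and Vaughan \cite{HJV13} assign heterogeneous tasks adaptively with the help of tasks whose answers are known.

The closest result, and to our knowledge the best one for the present problem, is Theorem~2.2 of \cite{KO16}. It shows that the budget
\begin{equation}\label{eq:KO}
4\Big(4+\Big\lceil\log\frac{2\delta_{\max}}{\delta_{\min}}\Big\rceil\Big)\frac{m}{\lambda\sigma^2}\log\frac{C_1}{\eps},
\qquad C_1=\log_2\frac{2\delta_{\max}}{\delta_{\min}}\,\log_2\frac{2\lambda_{\max}}{\lmin},
\end{equation}
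is sufficient. Here $\lambda_{\max}$ is the largest value of $\theta^2$, and $\delta_{\max},\delta_{\min}$ are the extreme masses of a dyadic quantization of its law. The statement concerns the limit $m\to\infty$ with $\Gamma=\Theta(m\log m)$. It requires both ratios in $C_1$ to be bounded, the quantized law to be known, and an oracle for the average difficulty of the unlabeled tasks. Khetan and Oh leave open the finite-budget regime and the removal of the oracle.

When all workers are identical, the problem is a thresholding bandit in which one counts the wrong signs. Tao et al.\ \cite{TBPZ19} and Ouhamma et al.\ \cite{ODGP21} obtain exponents of the optimal order there, under a fixed budget. That problem has no reliabilities to learn. Kamath, Baharav and Shomorony \cite{KBS20} give adaptive ranking and thresholding algorithms for rank-one models with unknown workers. They assume that all entries of both factors lie in a fixed positive interval, so their bounds do not track weak signals.

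We use several known ideas. Estimating task parameters by a leading eigenvector goes back to \cite{GKM11}. Scoring workers on one half of the tasks in order to estimate the other half appears in \cite{KBS20}, and the price of control questions is studied in \cite{LSI13}. The difficulty of resolving a global sign appears in \cite{BC17}. Our first scheme is a form of successive elimination \cite{EMM06}, with a confidence requirement that is relaxed as the sample grows, as in \cite{Lai88,TBPZ19}. The second runs sequential probability ratio tests against the nearest alternative, in the tradition of \cite{Wald45,Sch62}.

\subsection{Contributions}

We give an explicit quantity $\Psi$, defined in \eqref{eq:psi}, and universal constants $c,C>0$ such that
\[
c(1-\lambda)^2\,\Psi\;\le\;\Gamma^*\;\le\;C\,\Psi
\]
for all values of the parameters. The scheme needs no oracle, no quantized prior and no bound on either ratio in \eqref{eq:KO}. This answers the two questions above, with a different algorithm from that of \cite{KO16}. The formula shows when the rate $m\log(1/\eps)/(\lambda\sigma^2)$ is attainable and what replaces it otherwise. In particular, rare hard tasks can make this rate unattainable even with unlimited batches and known priors.

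Well inside the regime where the rate is attainable, and for $\lambda$ bounded away from one, we prove that as $\eps\to0$,
\[
\Gamma^*=(1+o(1))\,\frac{m\log(1/\eps)}{d(\sigma\sqrt{\lambda}\,\|-\!\sigma\sqrt{\lmin})}\,,
\]
where $d(a\|b)$ is the Kullback-Leibler divergence between $\pm1$-valued variables with means $a$ and $b$. The coefficient of $m\log(1/\eps)/(\lambda\sigma^2)$ here is at most $2$, whereas in \eqref{eq:KO} it is at least $20$.

\subsection{Outline and notations}

Section~\ref{sec:main} states the lower bounds, the main scheme and the guarantees. Section~\ref{sec:inner} describes how workers are scored, and Section~\ref{sec:alt} gives the scheme that attains the exact constant. Section~\ref{sec:proofs} contains the proofs and Section~\ref{sec:disc} discusses what remains open.

Table~\ref{tbl} defines the recurring quantities. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line; they are universal unless stated otherwise. We often use that $\kappa$ is nondecreasing, that $\kappa(ys)\le y\kappa(s)$ for $y\ge1$, and the Pinsker and chi-square bounds
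\begin{equation}\label{eq:d}
\frac{(a-b)^2}{2}\;\le\; d(a\|b)\;\le\;\frac{(a-b)^2}{1-b^2}.
\end{equation}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|l|}
\hline
notation & definition & meaning\\ \hline\hline
$L$ & $\log(1/\eps)$ & \\ \hline
$\kappa(s)$ & $\mu^2+\sigma^2\min\{1,s\lambda\sigma^2\}$ & usable crowd quality in batches of size $s$\\ \hline
$\bk(x)$ & $\kappa(\min\{r,1+mx\})$ & the same when a fraction $x$ of the tasks remains\\ \hline
$\xmin$ & $\max\{\eps,\lmin/\lambda\}$ & smallest relevant fraction\\ \hline
$D$ & $d(\sigma\sqrt\lambda\,\|-\!\sigma\sqrt{\lmin})$ & exact error exponent\\ \hline
$\lambda_*$ & $\max\{\lmin,\lambda\eps L\}$ & effective worst-case difficulty\\ \hline
$K$ & $\min\{r\lambda\sigma^2,\ m\mu^2/\sigma^2,\ m\lambda_*\sigma^2\}$ & margin in the three conditions\\ \hline
\end{tabular}
\caption{Notations}\label{tbl}
\end{table}

\section{Main Results under the Adaptive Scenario}\label{sec:main}

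Define
\begin{equation}\label{eq:psi}
\Psi\;\equiv\;\frac{L}{\lambda\mu^2}+\frac{m}{\lambda}\,U,
\qquad\qquad
U\;\equiv\;\max_{\xmin\le x\le1}\frac{\log(ex/\eps)}{\bk(x)} .
\end{equation}

\subsection{Fundamental limit under the adaptive scenario}

\begin{theorem}\label{thm:lb}
There is a universal constant $c>0$ such that $\Gamma^*\ge c(1-\lambda)^2\Psi$. The bound holds for a single admissible pair, even if the scheme knows that pair.
\end{theorem}

The first term of $\Psi$ is the price of telling $\theta$ from $-\theta$. For the second term, suppose that a fraction $x$ of the tasks has $\theta^2$ of order $x\lambda$, which \eqref{eq:class} allows. These hard tasks must be labeled with error at most $\eps/x$. A batch can hold only about $\min\{r,1+mx\}$ of them. Adding easy tasks to the batch reveals more about the worker, but we show that the gain is at most proportional to the extra cost. The usable quality of the crowd is therefore $\bk(x)$, which can be much smaller than $\sigma^2$.

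Some loss near $\lambda=1$ is unavoidable, since one answer per task suffices when $\lambda=\mu=1$. The next bound has the exact constant.

\begin{theorem}\label{thm:lbsharp}
For every $\lambda_0<1$ and $\xi>0$ there is $\eps_0>0$ such that $\Gamma^*\ge(1-\xi)\,mL/D$ whenever $\lambda\le\lambda_0$ and $\eps\le\eps_0$.
\end{theorem}

\subsection{Upper bound on the required budget}

\subsubsection{The adaptive approach: overview}

We split the tasks into two halves and label each with the help of the other. A spectral calibration step extracts a {\em gauge} from the helping half. This is a weighted set of reference tasks whose answers give a nearly unbiased estimate of any worker's reliability. The gauge is checked once and then kept fixed, so the scheme never needs the average difficulty of the unlabeled tasks.

Labeling proceeds in rounds of increasing resolution. A round consists of repeated {\em sweeps}, each of which collects one weighted answer for every unlabeled task. A sweep spends at most twice as much on reference tasks as on unlabeled ones.

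\subsubsection{The adaptive approach: precise}

For i.i.d.\ samples with second moment at most $v$, let $\MoM(v,\gamma,\delta)$ be the median of $\lceil8\log(1/\delta)\rceil$ averages, each of $\lceil4v/\gamma^2\rceil$ fresh samples. By the Chebyshev and Hoeffding inequalities, it is within $\gamma$ of the mean with probability at least $1-\delta$; see \cite{LM19}. In that case we call it {\em accurate}. We always have $v\ge\gamma^2$ and $\delta\le1/8$, so it uses at most $Cv\gamma^{-2}\log(1/\delta)$ samples.

For $\ell=0,1,\dots$ put
\[
x_\ell=4^{-\ell},\qquad \gamma_\ell=\sqrt{\lambda x_\ell},\qquad \delta_\ell=\frac{\eps}{128\,x_\ell}.
\]
Let $\ell_{\max}$ be the least $\ell$ with $x_\ell\le\xmin/4$. Then $x_\ell>\xmin/16$ and $\delta_\ell\le1/8$ for all $\ell\le\ell_{\max}$. The scheme is Algorithm~\ref{alg:main}. The calibration, the sweep, its outputs $X_i$ and the bound $v(\cdot)$ are defined in Section~\ref{sec:inner}. Every step uses fresh workers, and ties are broken arbitrarily.

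\begin{algorithm}[ht]
\caption{Adaptive assignment with a gauge}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $m,r,\eps,\mu,\sigma^2,\lambda,\lmin$
\STATE Split $[m]$ into fixed sets $I_1,I_2$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$
\FOR{$(I,B)\in\{(I_1,I_2),(I_2,I_1)\}$}
\IF{$m\ge4$ and $\mu^2<m\lambda\sigma^4$}
\STATE Run Algorithm~\ref{alg:cal} on $B$ with $k=\min\{r,\lfloor m/2\rfloor,2\lceil1/(\lambda\sigma^2)\rceil\}$ and $\zeta=1/2$
\ENDIF
\STATE $M\leftarrow I$
\FOR{$\ell=0,\dots,\ell_{\max}$, as long as $M\ne\varnothing$}
\STATE From repeated sweeps of $M$, compute $\hat\theta_i\leftarrow\MoM(v(|M|),\gamma_\ell/8,\delta_\ell)$ of $X_i$ for all $i\in M$
\STATE For each $i\in M$, if $|\hat\theta_i|>\gamma_\ell/8$ or $\ell=\ell_{\max}$, set $\hat t_i\leftarrow\sign\hat\theta_i$ and remove $i$ from $M$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Performance guarantee}

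\begin{theorem}\label{thm:ub}
There is a universal constant $C$ such that, under every admissible pair, Algorithm~\ref{alg:main} has $P_{\rm error}\le\eps$ and budget at most $C\Psi$.
\end{theorem}

Together with Theorem~\ref{thm:lb}, this gives $\Gamma^*\asymp\Psi$ whenever $\lambda$ is bounded away from one. The next statement is the finite-sample, oracle-free counterpart of \eqref{eq:KO}.

\begin{coro}\label{cor}
If $K\ge1$, that is, if
\begin{equation}\label{eq:three}
r\lambda\sigma^2\ge1,\qquad m\mu^2\ge\sigma^2,\qquad m\sigma^2\max\{\lmin,\lambda\eps\log(1/\eps)\}\ge1,
\end{equation}
then Algorithm~\ref{alg:main} has $P_{\rm error}\le\eps$ and budget at most $Cm\log(1/\eps)/(\lambda\sigma^2)$.
\end{coro}

In the regime of \cite{KO16} the batch size is unrestricted and $\lmin\sigma^2=\Omega(1/\log m)$, so the first and third conditions hold with a diverging margin. The second holds as soon as $\mu\ge m^{-1/2}$.

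None of the conditions can be dropped. Take $\lambda\le1/2$. If $m\mu^2/\sigma^2\to0$, the first term of $\Psi$ exceeds $mL/(\lambda\sigma^2)$ by an unbounded factor. The second term does so if $r\lambda\sigma^2\to0$ and $\mu/\sigma\to0$. For the third condition, let $r=m\ge2/\sigma^2$, $\lambda=1/2$, $\lmin=0$ and $\mu=\sigma^2$, so that the other two hold. Then $\bk(x)\asymp\sigma^2\min\{1,(1+mx)\sigma^2\}$, and \eqref{eq:psi} gives
\begin{equation}\label{eq:example}
\frac{\Gamma^*}{m}\;\asymp\;\frac{\log(1/\eps)}{\sigma^2}+\frac{\log\big(e+\frac1{m\eps}\big)}{(1+m\eps)\,\sigma^4}.
\end{equation}
The second term depends on $m\eps$, the {\em number} of wrong labels tolerated. For $m\eps\ge1$ it dominates when $m\eps L\sigma^2\ll1$. For $\eps\le m^{-2}$ it raises the budget by a factor of order $1/\sigma^2$.

When $K$ is large, the scheme of Section~\ref{sec:alt} matches Theorem~\ref{thm:lbsharp}.

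\begin{theorem}\label{thm:ubsharp}
For every $\lambda_0<1$ and $\xi>0$ there are $\eta>0$ and $K_0$ with the following property. If $\lambda\le\lambda_0$ and $\min\{K,1/\eps\}\ge K_0$, then under every admissible pair Algorithm~\ref{alg:seq} with parameter $\eta$ has $P_{\rm error}\le\eps$ and budget at most $(1+\xi)\,mL/D$.
\end{theorem}

Hence $\Gamma^*=(1+o(1))\,mL/D$ as $\eps\to0$ and $K\to\infty$, uniformly over $\lambda\le\lambda_0$ and all other parameters. By \eqref{eq:d},
\[
D\;\ge\;\tfrac12\sigma^2\big(\sqrt\lambda+\sqrt{\lmin}\big)^2\;\ge\;\tfrac12\lambda\sigma^2 .
\]
For $\lmin=0$, the exponent $D$ is the capacity of a binary symmetric channel with crossover probability $(1-\sigma\sqrt\lambda)/2$.

\section{Spectral calibration and analysis of the inner-loop}\label{sec:inner}

\noindent{\bf Calibration.}
Algorithm~\ref{alg:cal} looks for a set $R$ of $k$ tasks and a unit vector $u\in\mathbb R^R$ such that $a=\langle u,\theta_R\rangle$ has magnitude at least of order $\sqrt{k\lambda}$. The spectral step only has to succeed with constant probability, because the next step measures $a$ directly, including its sign. In the algorithm, $C_0$ is a sufficiently large universal constant.

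\begin{algorithm}[ht]
\caption{Calibration}\label{alg:cal}
\begin{algorithmic}[1]
\REQUIRE a fixed set $B$ with $|B|\ge\lfloor m/2\rfloor$, an integer $2\le k\le\min\{r,|B|\}$, an accuracy $\zeta\in(0,1/2]$
\STATE $a_0\leftarrow\sqrt{k\lambda}/28$, \quad $n\leftarrow\big\lceil C_0\big(\frac{1}{k\lambda^2\sigma^4}+\frac{1}{\lambda\sigma^2}\big)\big\rceil$
\FOR{at most $m$ trials}
\STATE Draw a uniform $k$-subset $R\subseteq B$ and give it to $n$ workers, obtaining $A\in\{\pm1\}^{k\times n}$
\STATE $u\leftarrow$ a unit leading eigenvector of $AA^\top$
\STATE $\hat a\leftarrow\MoM(k/\mu^2,\zeta a_0,\eps/400)$ of $ku_iA_{ij}/\mu$, each sample using a uniform $i\in R$ and a fresh worker $j$
\STATE If $|\hat a|\ge a_0$, return the gauge $(R,u,\hat a)$
\ENDFOR
\STATE Abort, with no gauge
\end{algorithmic}
\end{algorithm}

For a returned gauge put $b=a/\hat a$. The gauge is {\em sound} if $|b-1|\le\zeta$ and {\em faulty} otherwise.

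\begin{lemma}\label{lem:cal}
Algorithm~\ref{alg:cal} aborts with probability at most $C/m$ and returns a faulty gauge with probability at most $\eps/4$. Its expected number of answers is at most
\[
C\Big(\frac1{\lambda^2\sigma^4}+\frac{k}{\lambda\sigma^2}+\frac{L}{\zeta^2\lambda\mu^2}\Big).
\]
\end{lemma}

\medskip\noindent{\bf Scoring a worker.}
To score worker $j$ with $s\le k$ references, add a uniform $s$-subset $S\subseteq R$ to her batch and compute
\[
V=\frac{k}{s\hat a}\sum_{i\in S}u_iA_{ij}.
\]

\begin{lemma}\label{lem:score}
Given $\theta$, the gauge and $w_j=w$, the score has mean $bw$ and variance at most $784/(s\lambda)$.
\end{lemma}

\medskip\noindent{\bf Sweeps.}
Let $M\subseteq I$ have $N\ge1$ elements. A {\em plain} sweep gives each $i\in M$ to its own worker $j$ and records $X_i=A_{ij}/\mu$. A {\em gauged} sweep sets $s=\min\{N,\lfloor k/2\rfloor\}$ and splits $M$ into $\lceil N/s\rceil$ groups of size at most $s$. It gives each group to one worker $j$, scores her with $s$ references, and records $X_i=VA_{ij}/\sigma^2$.

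Without a gauge, Algorithm~\ref{alg:main} uses plain sweeps and $v(N)=1/\mu^2$. With a gauge, it sets
\[
v(N)=\min\Big\{\frac1{\mu^2},\ \frac{9}{4\sigma^2}+\frac{784}{s\lambda\sigma^4}\Big\}
\]
and uses plain sweeps if the first entry is the smaller one, and gauged sweeps otherwise.

\begin{lemma}\label{lem:sweep}
In Algorithm~\ref{alg:main}, a sweep uses at most $3N$ answers, in batches of size at most $r$. If there is a gauge, then $v(N)\le C/\kappa(\min\{r,N\})$. If there is no gauge or a sound one, then given $\theta$ and the past, $X_i$ has second moment at most $v(N)$ and mean $b'\theta_i$ for some $b'\in[1/2,3/2]$.
\end{lemma}

Given $\theta$ and the history before a round, the sweeps of that round are i.i.d. Different tasks in one sweep may be dependent, but the proofs never use independence across tasks in a sweep.

\section{Alternative inference algorithm for the exact constant}\label{sec:alt}

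Algorithm~\ref{alg:main} loses constant factors through its reference tasks, its dyadic rounds and its medians. When $K$ is large these losses can be avoided. We score each worker precisely, spread that cost over a long batch, and use the scores as if they were the true reliabilities in likelihood ratio tests. Shrinking the alternative slightly keeps the tests valid despite the error in the scores.

For $\eta\in(0,1/2]$ define
\begin{gather*}
h=\sqrt{\lmin},\qquad h'=(1-\eta)h,\qquad
k=\Big\lceil\frac{1100}{\eta^4\lambda\sigma^2}\Big\rceil,\qquad
n_{\max}=\Big\lceil\frac{128L}{\lambda_*\sigma^2}\Big\rceil,\\
\bar\theta=\min\{1,\sqrt{\lambda/\eps}\},\qquad J=\lceil L/\eta\rceil+1,\qquad
\mathcal B=\{(1-\eta)^\ell\,\bar\theta:1\le\ell\le J\}.
\end{gather*}
Algorithm~\ref{alg:seq} requires $k+\lceil k/\eta\rceil\le r$. This holds when $K\ge C\eta^{-5}$, and it implies $k\le\lfloor m/2\rfloor$.

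\begin{algorithm}[ht]
\caption{Sequential tests with a gauge (run for both pairs $(I,B)$ of Algorithm~\ref{alg:main})}\label{alg:seq}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:cal} on $B$ with this $k$ and $\zeta=\eta^2/2$
\STATE If it aborts, label $I$ by the rounds of Algorithm~\ref{alg:main} with plain sweeps, and stop
\STATE $M\leftarrow I$
\FOR{$n=1,\dots,n_{\max}$, as long as $M\ne\varnothing$}
\STATE Split $M$ into as few groups of size at most $\lceil k/\eta\rceil$ as possible, and give each to one worker
\STATE Score each worker with all $k$ references, and clip her score $V$ to $[-1,1]$
\STATE For $i\in M$, let $X_{i,n}\leftarrow VA_{ij}$, where $j$ is the worker who received $i$
\STATE For $i\in M$, set $\hat t_i\leftarrow z$ and remove $i$ from $M$ if some $z\in\{\pm1\}$ and $\beta\in\mathcal B$ satisfy
\[
\prod_{n'\le n}\frac{1+z\beta X_{i,n'}}{1-zh'X_{i,n'}}\;\ge\;\frac{4J}{\eps}
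\]
\ENDFOR
\STATE For the remaining $i\in M$, set $\hat t_i\leftarrow\sign\sum_{n\le n_{\max}}X_{i,n}$
\end{algorithmic}
\end{algorithm}

The following lemma explains why only the four numbers in \eqref{eq:class} enter the exact constant.

\begin{lemma}\label{lem:convex}
Let $a\in[0,1]$ and $b\in[0,1)$.
(i) For $w\in[-1,1]$, $d(aw\|-bw)$ is a convex function of $w^2$.
(ii) The function $y\mapsto1/d(y^{-1/2}\|-b)$ is concave on $[1,\infty)$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:lb}}\label{sec:lb}

We may assume $\lambda<1$. Let $\cF$ put mass $(1\pm\mu/\sigma)/2$ on $\pm\sigma$; it has the required moments. Write $P_\theta^T$ for the law of a fresh worker's answers to the batch $T$, and $\theta^{(i)}$ for $\theta$ with its $i$-th entry negated.

\begin{lemma}\label{lem:info}
If $\max_i\theta_i^2\le\Lambda<1$ and $i\in T$, then
\begin{align}
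\KL(P^T_\theta\|P^T_{\theta^{(i)}})&\le\frac{4\theta_i^2}{1-\Lambda}\min\{\sigma^2,\ \mu^2+|T|\Lambda\sigma^4\},\label{eq:one}\\
\KL(P^T_\theta\|P^T_{-\theta})&\le\frac{4\Lambda\mu^2}{1-\Lambda}\,|T|.\label{eq:all}
\end{align}
For $i\notin T$ the first divergence is zero.
\end{lemma}

The lemma is proved in the next subsection. We combine it with the standard change of measure for adaptive sampling \cite[Lemma 1]{KCG16}, treating batches as arms. That result says that the divergence between the two laws of a binary output is at most the expected sum of the divergences of the arms pulled. By the joint convexity of $d$ it has the following averaged form. Let $(\theta,\theta',\bi)$ be a random triple of two parameter vectors and a task. Let $y$ and $y'$ be the means of $Y=\hat t_{\bi}\sign\theta_{\bi}$ when the scheme is run on $\theta$ and on $\theta'$, respectively. Then
\begin{equation}\label{eq:com}
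d(y\|y')\;\le\;\E\sum_j\KL\big(P^{T_j}_\theta\big\|P^{T_j}_{\theta'}\big),
\end{equation}
where the expectation refers to the run on $\theta$. All our priors are finitely supported, and $\theta,\theta'$ lie in the support, so a scheme with finite budget stops almost surely in both runs.

Suppose that $(\theta',\bi)$ has the same law as $(\theta,\bi)$ and that $\theta'_{\bi}=-\theta_{\bi}$. Then $y'=-y$. If the error probability on task $\bi$ is at most $\eps'\le1/4$, it follows that
\begin{equation}\label{eq:sym}
d(y\|y')\ge(1-2\eps')\log\frac{1-\eps'}{\eps'}\ge\frac13\log\frac1{\eps'}.
\end{equation}
In each prior below, the signs of the $\theta_i$ are uniform and independent of the magnitudes. The index $\bi$ is uniform on $[m]$, and the scheme has error at most $\eps$ and budget $\Gamma$.

\medskip\noindent{\bf The first term.}
Take $|\theta_i|=\sqrt\lambda$ and $\theta'=-\theta$. Then \eqref{eq:all}--\eqref{eq:sym} give $L/3\le4\lambda\mu^2\Gamma/(1-\lambda)$.

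\medskip\noindent{\bf The second term, large $x$.}
Fix $x\in[\xmin,1]$ and let $\alpha=(1-\lambda)/2$. Suppose first that $8x>\alpha$. Take the same prior and $\theta'=\theta^{(\bi)}$. Then \eqref{eq:one}, \eqref{eq:com} and \eqref{eq:sym} give
\[
\frac L3\le\frac{4\lambda\,\kappa(r)}{1-\lambda}\cdot\frac\Gamma m .
\]
Since $r\le m<8mx/\alpha$, we have $\kappa(r)\le8\bk(x)/\alpha$. Also $\log(ex/\eps)\le2L$. Hence
\begin{equation}\label{eq:lbx}
\Gamma\ge c\,\alpha^2\,\frac{m\log(ex/\eps)}{\lambda\,\bk(x)}.
\end{equation}

\medskip\noindent{\bf The second term, small $x$.}
Now suppose that $\pi\equiv8x\le\alpha$. Let a task be hard with probability $\pi$ and easy otherwise, with squared magnitudes
\[
\theta_{\rm h}^2=\frac{\pi\lambda}{\alpha},\qquad \theta_{\rm e}^2=\frac{(1-\pi)\lambda}{1-\alpha}.
\]
Then $\E\theta^{-2}=1/\lambda$ and $\lmin\le\theta_{\rm h}^2\le\lambda\le\theta_{\rm e}^2\le2\lambda/(1+\lambda)$, so the pair is admissible. With $\Lambda=\theta_{\rm e}^2$ we have $\Lambda\le2\lambda$ and $1-\Lambda\ge\alpha$. For a hard task, the right side of \eqref{eq:one} is therefore at most $8\theta_{\rm h}^2\kappa(|T|)/\alpha$.

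Let $H$ be the set of hard tasks, and let $\mathcal E=\{\bi\in H,\ |H|\le1+2m\pi\}$. Markov's inequality for $|H\setminus\{\bi\}|$ gives $\P[\mathcal E]\ge\pi/2$. So the error on task $\bi$ given $\mathcal E$ is at most $\eps/(4x)\le1/4$. The event $\mathcal E$ does not involve the signs. We may thus apply \eqref{eq:com} and \eqref{eq:sym} to the conditional law given $\mathcal E$, with $\theta'=\theta^{(\bi)}$:
\[
\frac13\log\frac{4x}{\eps}\;\le\;\frac{2}{m\pi}\cdot\frac{8\theta_{\rm h}^2}{\alpha}\;
\E\Big[\mathbf 1\{|H|\le1+2m\pi\}\sum_j|T_j\cap H|\,\kappa(|T_j|)\Big].
\]
Here the expectation is under the unconditioned prior. When the indicator is one, $n_j=|T_j\cap H|$ is at most $\min\{r,1+16mx\}$. Because $\kappa(s)/s$ is nonincreasing,
\[
n_j\,\kappa(|T_j|)\;\le\;|T_j|\,\kappa(n_j)\;\le\;16\,|T_j|\,\bk(x).
\]
This is the step showing that padding a batch with easy tasks does not pay. We obtain $\frac13\log(4x/\eps)\le256\lambda\bk(x)\Gamma/(m\alpha^2)$, which again gives \eqref{eq:lbx}.

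Choosing the prior that corresponds to the larger term of $\Psi$ proves the theorem. \qed

\subsection{Proof of Lemma \ref{lem:info}}

Reveal the worker's answers on $T\setminus\{i\}$ one at a time, and let $\bar w$ be the current posterior mean of $w$. It is a martingale that starts at $\mu$. Since $w^2=\sigma^2$, an answer $A$ to a task with parameter $\vartheta$ changes $\bar w$ by
\[
\frac{\bar w+A\vartheta\sigma^2}{1+A\vartheta\bar w}-\bar w=\frac{A\vartheta(\sigma^2-\bar w^2)}{1+A\vartheta\bar w}.
\]
This answer has conditional probability $(1+A\vartheta\bar w)/2$. The conditional second moment of the increment is therefore $\vartheta^2(\sigma^2-\bar w^2)^2/(1-\vartheta^2\bar w^2)$. It is at most $\vartheta^2\sigma^4$, because $(1-\bar w^2/\sigma^2)^2\le1-\bar w^2$. So the final posterior mean satisfies $\E\bar w^2\le\min\{\sigma^2,\mu^2+|T|\Lambda\sigma^4\}$.

The answers on $T\setminus\{i\}$ have the same law under $\theta$ and $\theta^{(i)}$. By the chain rule, the divergence in \eqref{eq:one} equals $\E\,d(\theta_i\bar w\|-\theta_i\bar w)$, and \eqref{eq:d} gives the bound.

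For \eqref{eq:all}, let $Q_\pm$ be the law of the answers under $\theta$ given $w=\pm\sigma$. Write $Q_\pm=(1\pm f)Q$ with $Q=(Q_++Q_-)/2$, and let $z=\mu/\sigma\le1$. Then $P^T_{\pm\theta}=(1\pm zf)Q$. Negating all answers exchanges $P^T_\theta$ with $P^T_{-\theta}$ and $Q_+$ with $Q_-$, so for each pair the divergence is the same in both directions. Averaging the two directions gives
\[
\KL(P^T_\theta\|P^T_{-\theta})=2\,\E_Q[zf\artanh(zf)]\le2z^2\,\E_Q[f\artanh f]=z^2\KL(Q_+\|Q_-).
\]
The $Q_\pm$ are product laws, so \eqref{eq:d} bounds the last divergence by $4|T|\Lambda\sigma^2/(1-\Lambda)$. \qed

\subsection{Proof of Theorem \ref{thm:lbsharp}}

Here $C$ may depend on $\lambda_0$. Keep $\cF$ from Section~\ref{sec:lb}, and fix $\eta\in(0,1/2]$ with $\lambda_0/(1-\eta)\le(1+\lambda_0)/2$. Let a task be hard with probability $\eta^3$, with magnitude $\theta_{\rm h}=\max\{\sqrt{\lmin},\eta\sqrt\lambda\}$. Otherwise it is easy, with the magnitude $\theta_{\rm e}$ that makes $\E\theta^{-2}=1/\lambda$. Signs are uniform. Since $\eta^3/\lambda\le\eta^3/\theta_{\rm h}^2\le\eta/\lambda$, we have $\lambda\le\theta_{\rm e}^2\le\lambda/(1-\eta)$, and the pair is admissible.

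Draw $(\theta,\bi)$ conditionally on task $\bi$ being easy. Obtain $\theta'$ by replacing $\theta_{\bi}$ with $-\theta_{\rm h}\sign\theta_{\bi}$. Then $(\theta',\bi)$ follows the prior conditioned on task $\bi$ being hard. The event $Y=1$ thus has probability at least $1-2\eps$ in the run on $\theta$, and at most $\eps/\eta^3$ in the run on $\theta'$.

By conditioning on $w$ and convexity, a batch containing $\bi$ contributes at most $d(\sigma\theta_{\rm e}\|-\sigma\theta_{\rm h})$ to \eqref{eq:com}. Other batches contribute nothing. Binary entropy is at most $\log2$, so for $\eps\le\eta^3$,
\[
(1-2\eps)\log\frac{\eta^3}{\eps}-\log2\;\le\;d(y\|y')\;\le\;d(\sigma\theta_{\rm e}\|-\sigma\theta_{\rm h})\,\frac{\Gamma}{m(1-\eta^3)}.
\]
On the square $a^2,b^2\le(1+\lambda_0)/2$, both partial derivatives of $d(a\|b)$ are at most $C|a-b|$ in absolute value. The arguments of the last divergence differ from those of $D$ by at most $\eta\sigma\sqrt\lambda$. So that divergence is at most $D+C\eta\lambda\sigma^2\le(1+2C\eta)D$. Take $\eta$ small in terms of $\xi$ and $\lambda_0$, and then $\eps_0$ small. \qed

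\subsection{Proof of Theorem \ref{thm:ub}}\label{sec:ub}

It suffices to treat one pair $(I,B)$. The calibration involves only $\theta_B$ and its own workers. Given $\theta_B$ and its outcome, the parameters in $I$ are therefore still i.i.d.\ from $\cG$.

\medskip\noindent{\bf Error.}
Condition on $\theta_B$ and on an outcome with no gauge or a sound gauge. For $i\in I$, let $\ell_i$ be the least $\ell\ge0$ with $\gamma_\ell\le|\theta_i|$. Then $4^{\ell_i}\le1+4\lambda/\theta_i^2$, so $\E4^{\ell_i}\le5$.

By Lemma~\ref{lem:sweep}, an accurate estimate in round $\ell$ has two properties. If $|\hat\theta_i|>\gamma_\ell/8$, its sign is correct. If $\ell\ge\ell_i$, then $|\hat\theta_i|\ge\gamma_\ell/2-\gamma_\ell/8>\gamma_\ell/8$. So task $i$ can be mislabeled only if $\ell_i>\ell_{\max}$, or if its estimate is inaccurate in some round $\ell\le\ell_i$.

The first event implies $\theta_i^2<\lambda\xmin/4$. This is impossible if $\xmin=\lmin/\lambda$. Otherwise it has probability at most $\eps/4$, by Markov's inequality for $\theta_i^{-2}$. The second event has probability at most
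\[
\E\sum_{\ell\le\ell_i}\delta_\ell\le\frac43\cdot\frac{5\eps}{128}\le\frac\eps4 .
\]
The conditional error is thus at most $\eps/2$. A faulty gauge adds at most $\eps/4$.

\medskip\noindent{\bf Number of unlabeled tasks.}
Let $N_\ell$ be the size of $M$ at the start of round $\ell$. Under the same conditioning, task $i$ reaches a round $\ell>\ell_i$ only after $\ell-\ell_i$ consecutive inaccurate estimates. Given $\theta_i$, this has probability at most $8^{-(\ell-\ell_i)}$. Hence
\[
\sum_\ell4^\ell\,\P[i\text{ reaches round }\ell\mid\theta_i]\le\big(\tfrac43+1\big)4^{\ell_i}.
\]
Averaging over $\theta_i$ and summing over $i$ gives
\begin{equation}\label{eq:active}
\sum_{\ell\le\ell_{\max}}\frac{\E N_\ell}{x_\ell}\le Cm .
\end{equation}
This also holds unconditionally, because a faulty gauge has probability at most $\eps/4$ and $\sum_{\ell\le\ell_{\max}}1/x_\ell\le C/\eps$.

Put $L_\ell=\log(1/\delta_\ell)$, so that $\log8\le L_\ell\le CL$. Round $\ell$ costs at most $CN_\ell\,v(N_\ell)L_\ell/(\lambda x_\ell)$. Taking $x=1$ in \eqref{eq:psi} gives $U\ge L/\kappa(r)$.

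\medskip\noindent{\bf Cost without a gauge.}
By \eqref{eq:active}, the conditional expected cost of the rounds is at most $CmL/(\lambda\mu^2)$. If calibration is skipped, then $m\le3$ or $\kappa(r)\le2\mu^2$, and in both cases this is at most $C\Psi$. An abort has probability at most $C/m$, so it contributes at most $CL/(\lambda\mu^2)$.

\medskip\noindent{\bf Cost of calibration.}
Since $k\le4/(\lambda\sigma^2)$, Lemma~\ref{lem:cal} bounds this cost by $C/(\lambda^2\sigma^4)+CL/(\lambda\mu^2)$. When calibration is run we have $\kappa(r)\le2m\lambda\sigma^4$, and so $1/(\lambda^2\sigma^4)\le2mU/\lambda$. The cost is at most $C\Psi$.

\medskip\noindent{\bf Cost with a gauge.}
Let $\psi(N)=N/\kappa(\min\{r,N\})$. By Lemma~\ref{lem:sweep}, it remains to show that
\begin{equation}\label{eq:goal}
\sum_{\ell\le\ell_{\max}}\frac{L_\ell}{x_\ell}\,\E\psi(N_\ell)\le CmU .
\end{equation}
For integers $N\ge0$ we have
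\begin{equation}\label{eq:psib}
\psi(N)\le\frac N{\kappa(1)}\qquad\text{and}\qquad\psi(N)\le\frac N{\kappa(r)}+\frac1{\lambda\sigma^4}.
\end{equation}
For the second bound, note that $\kappa(\min\{r,N\})$ equals $\kappa(r)$ if $N\ge\min\{r,1/(\lambda\sigma^2)\}$, and is at least $N\lambda\sigma^4$ otherwise.

Next, apply the definition of $U$ at $x=\max\{x_\ell,\xmin\}\le16x_\ell$. This gives
\begin{equation}\label{eq:Ll}
L_\ell\le5\log(ex/\eps)\le5U\bk(x)\le80\,U\bk(x_\ell)\le80\,U\big(\kappa(1)+mx_\ell\lambda\sigma^4\big).
\end{equation}
In a round with $mx_\ell\lambda\sigma^4\le\kappa(1)$ we thus have $L_\ell\le160\,U\kappa(1)$. By \eqref{eq:active} and the first bound in \eqref{eq:psib}, these rounds contribute at most $CmU$ to \eqref{eq:goal}.

The other rounds, if any, form an initial segment $0\le\ell\le\ell^*$. For them we use the second bound in \eqref{eq:psib}. Its first term contributes at most $CmL/\kappa(r)\le CmU$. Since $L_\ell=L_{\ell^*}+(\ell^*-\ell)\log4$, its second term contributes
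\[
\frac1{\lambda\sigma^4}\sum_{\ell\le\ell^*}\frac{L_\ell}{x_\ell}\le\frac{C\,L_{\ell^*}}{\lambda\sigma^4x_{\ell^*}}\le CmU .
\]
The last step uses $L_{\ell^*}\le160\,Umx_{\ell^*}\lambda\sigma^4$, from \eqref{eq:Ll}. This proves \eqref{eq:goal}. \qed

\subsection{Proof of Corollary \ref{cor}}

The second condition in \eqref{eq:three} bounds the first term of $\Psi$ by $mL/(\lambda\sigma^2)$. We show that $U\le2L/\sigma^2$. Let $x\in[\xmin,1]$. If $mx\lambda\sigma^2\ge1$, then $\bk(x)\ge\sigma^2$ by the first condition, and $\log(ex/\eps)\le2L$.

Otherwise $mx<r$ and $m\lmin\sigma^2<1$, so the third condition forces $m\lambda\sigma^2\eps L\ge1$. Then $\bk(x)\ge mx\lambda\sigma^4\ge\sigma^2x/(\eps L)$, while $\log(ex/\eps)\le x/\eps$. \qed

\subsection{Proof of Lemma \ref{lem:cal}}

Call task $i$ {\em good} if $\theta_i^2\ge\lambda/16$. By Markov's inequality, a task fails to be good with probability at most $1/16$. Let $\mathcal E$ be the event that at least $7/8$ of the tasks in $B$ are good. Hoeffding's inequality gives $\P[\mathcal E^c]\le e^{-|B|/128}$. We show that for each $\theta$ in $\mathcal E$, a trial returns a gauge with probability at least $1/2$.

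\medskip\noindent{\bf Signal.}
By Markov's inequality, with probability at least $3/4$ more than half of $R$ is good. Fix such an $R$ and write $\theta$ for $\theta_R$. It contains at least two good tasks, so we can split it into $R_1$ and $R_2$ with at least $k/6$ good tasks each. Then $\|\theta_{R_1}\|^2,\|\theta_{R_2}\|^2\ge k\lambda/96$.

Let $\off(X)$ be the matrix $X$ with its diagonal set to zero, so $\|\off(X)\|\le2\|X\|$ in operator norm. Let $\nu$ be the largest eigenvalue of $\off(\theta\theta^\top)$. Evaluate the quadratic form at the unit vector with blocks $\theta_{R_1}/(\sqrt2\|\theta_{R_1}\|)$ and $\theta_{R_2}/(\sqrt2\|\theta_{R_2}\|)$. All terms are nonnegative, and the terms between the two blocks give
\begin{equation}\label{eq:nu}
\nu\ge\|\theta_{R_1}\|\,\|\theta_{R_2}\|\ge\max\Big\{\frac{k\lambda}{96},\ \|\theta\|\sqrt{\frac{k\lambda}{192}}\Big\}.
\end{equation}

\medskip\noindent{\bf Noise.}
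Let $w\in\mathbb R^n$ collect the reliabilities, let $W=\|w\|^2$, and write $A=\theta w^\top+Z$. Given $w$, the entries of $Z$ are independent and centered, and each lies in an interval of length two. The matrix $\Sigma=\E[ZZ^\top\mid w]$ is diagonal, and the diagonal entries of $AA^\top$ all equal $n$. Hence
\[
AA^\top-n\,\mathrm{Id}=W\off(\theta\theta^\top)+\Delta,\qquad
\|\Delta\|\le4\|\theta\|\,\|Zw\|+2\|ZZ^\top-\Sigma\| .
\]
Each of the following events fails with probability at most $1/24$:
\[
W\ge n\sigma^2/2,\qquad\|Zw\|^2\le24kW,\qquad\|ZZ^\top-\Sigma\|\le C(\sqrt{nk}+k).
\]
The first follows from Chebyshev's inequality, since $\Var W\le n\sigma^2$ and $n\sigma^2\ge C_0\ge96$. The second follows from Markov's inequality, since $\E[\|Zw\|^2\mid w]\le kW$.

The third is the usual net argument \cite[proof of Theorem 4.6.1]{Ver18}. Condition on $w$ and fix a unit vector $x$. The entries of $Z^\top x$ are independent and sub-Gaussian with variance proxy one. Bernstein's inequality for their squares gives $|x^\top(ZZ^\top-\Sigma)x|\le C(\sqrt{ny}+y)$ with probability at least $1-2e^{-y}$. Take $y=k\log9+\log48$ and a union bound over a $1/4$-net of the sphere with at most $9^k$ points. The operator norm is at most twice the maximum over the net.

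On these three events, \eqref{eq:nu} yields
\[
\frac{\|\Delta\|}{W\nu}\le C\Big(\frac1{\sqrt{n\lambda\sigma^2}}+\frac1{\sqrt{nk\lambda^2\sigma^4}}+\frac1{n\lambda\sigma^2}\Big)\le\frac14
\]
if $C_0$ is large enough. As $u$ maximizes the quadratic form of $AA^\top$,
\[
a^2\ge u^\top\off(\theta\theta^\top)u\ge\nu-\frac{2\|\Delta\|}{W}\ge\frac\nu2\ge\frac{k\lambda}{192}\ge(2a_0)^2 .
\]

\medskip\noindent{\bf Verification.}
The samples $ku_iA_{ij}/\mu$ have mean $a$ and second moment $k/\mu^2$. Whatever $R$ and $u$ are, $|\hat a-a|\le\zeta a_0$ with conditional probability at least $1-\eps/400$. An accurate estimate is accepted if $|a|\ge2a_0$, and an accepted accurate estimate gives a sound gauge.

On $\mathcal E$, a trial therefore returns a gauge with probability at least $1-\frac14-\frac18-\frac\eps{400}\ge\frac12$. Trials are independent given the task parameters. So the abort probability is at most $2^{-m}+e^{-|B|/128}\le C/m$, and the expected number of trials is at most $2+me^{-(m-1)/256}\le100$. A faulty gauge has probability at most $100\cdot\eps/400$. Finally, a trial uses at most $nk+CL/(\zeta^2\lambda\mu^2)$ answers, which gives the stated cost. \qed

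\subsection{Proof of Lemmas \ref{lem:score} and \ref{lem:sweep}}

A task of $R$ belongs to $S$ with probability $s/k$, so $\E[V\mid w]=bw$. Also,
\[
\E[V^2\mid w]=\frac{k^2}{s^2\hat a^2}\Big(\frac sk+\frac{s(s-1)}{k(k-1)}\,w^2\Big(a^2-\sum_{i\in R}u_i^2\theta_i^2\Big)\Big)\le\frac{k}{s\hat a^2}+b^2w^2 .
\]
Since $\hat a^2\ge k\lambda/784$, Lemma~\ref{lem:score} follows.

A plain sweep uses $N$ answers, and $X_i$ has mean $\theta_i$ and second moment $1/\mu^2$. A gauged sweep uses $N+s\lceil N/s\rceil\le3N$ answers, in batches of size at most $2s\le k\le r$. As $R$ and $I$ are disjoint, $V$ and $A_{ij}$ are independent given $w$. Hence $\E X_i=b\theta_i$ and
\[
\E X_i^2\le\frac{b^2}{\sigma^2}+\frac{784}{s\lambda\sigma^4},
\]
where $b\in[1/2,3/2]$ for a sound gauge. The choice of $k$ gives $s\ge\frac19\min\{N,r,1/(\lambda\sigma^2)\}$. Thus $1/v(N)$ is at least $\mu^2$ and at least $c\sigma^2\min\{1,\min\{r,N\}\lambda\sigma^2\}$. This proves Lemma~\ref{lem:sweep}. \qed

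\subsection{Proof of Theorem \ref{thm:ubsharp}}

Here $C$ may depend on $\lambda_0$, and $\eta$ is small in terms of $\lambda_0$. By \eqref{eq:d}, $\lambda\sigma^2/2\le D\le C\lambda\sigma^2$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

Condition on $\theta_B$ and on a sound gauge. Clipping moves a score closer to $w$, so Lemma~\ref{lem:score} gives
\begin{equation}\label{eq:close}
\|V-w\|_2^2\le\frac{\eta^4\sigma^2}{4}+\frac{784}{k\lambda}\le\eta^4\sigma^2 .
\end{equation}
Fix a task in $I$ and condition on its parameter $\theta$. Its observations have the law of $X=VA$, where $\E[A\mid w,V]=\theta w$, regardless of which other tasks share its batch. We may therefore view them as the initial part of an infinite i.i.d.\ sequence. Replacing $\theta$ by $-\theta$ replaces $X$ by $-X$ in law, so it suffices to study the tests with $z=+1$. Put $\rho_\beta=(1+\beta X)/(1-h'X)$.

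\medskip\noindent{\bf The tests are valid.}
Let $\theta\le-h$ and $\omega=1/(1-h'^2V^2)\in[1,1/\eta]$. Since $X^2=V^2$, we have $\rho_\beta=1+(\beta+h')\,\omega\,(X+h'V^2)$. Therefore
\[
\E\rho_\beta=1+(\beta+h')\big(\theta\,\E[\omega Vw]+h'\,\E[\omega V^2]\big).
\]
By \eqref{eq:close}, $\E[\omega V^2]\ge(1-\eta^2)^2\sigma^2\ge\eta\sigma^2$, and so $\E[\omega(V-w)^2]\le\eta^3\sigma^2\le\eta^2\E[\omega V^2]$. The Cauchy-Schwarz inequality now gives $\E[\omega Vw]\ge(1-\eta)\E[\omega V^2]$. As $h'=(1-\eta)h$,
\begin{equation}\label{eq:valid}
\E\rho_\beta\le1\qquad\text{whenever }\theta\le-h .
\end{equation}
Each product with the wrong sign $z$ is thus a nonnegative supermartingale starting at one. By Ville's maximal inequality and a union bound over $\mathcal B$, the probability that one of them ever reaches $4J/\eps$ is at most $\eps/4$.

\medskip\noindent{\bf The final vote is accurate.}
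For $\theta>0$, \eqref{eq:close} gives $\E X\ge\theta\sigma^2/2$ and $\E X^2\le2\sigma^2$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\E e^{-\theta X/8}\le e^{-\theta^2\sigma^2/32}$. The sum of $n_{\max}$ observations is therefore nonpositive with probability at most $e^{-4L\theta^2/\lambda_*}$.

If $\lambda_*=\lmin$, this is at most $\eps^4\le\eps/4$. Otherwise it is at most $\lambda_*/(4L\theta^2)=\eps\lambda/(4\theta^2)$, whose mean under $\cG$ is $\eps/4$. The error given a sound gauge is thus at most $\eps/2$. The same holds given an abort, by Section~\ref{sec:ub}. Adding the probability of a faulty gauge gives $P_{\rm error}\le\eps$.

\medskip\noindent{\bf The drift.}
Define
\[
g_\beta(\theta)=\E\log\rho_\beta=\E\,d(\theta w\|-h'V)-\E\,d(\theta w\|\beta V).
\]
Suppose that $\max\{h,\sqrt{\eps\lambda}\}\le\theta\le\bar\theta$. Since $\theta/\bar\theta\ge\eps$, some $\beta\in\mathcal B$ lies in $[(1-\eta)^2\theta,(1-\eta)\theta]$. For this $\beta$ we have $\|\theta w-\beta V\|_2\le3\eta\theta\sigma$ and $1-\beta^2V^2\ge\eta$. By \eqref{eq:d},
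\[
\E\,d(\theta w\|\beta V)\le9\eta\,\theta^2\sigma^2 .
\]
For $y$ between $-hw$ and $-h'V$,
\[
\Big|\frac{\partial}{\partial y}d(\theta w\|y)\Big|=\frac{|\theta w-y|}{1-y^2}\le\frac{\theta(2|w|+|V|)}{1-\lambda_0}.
\]
Also $\|hw-h'V\|_2\le2\eta\theta\sigma$. The Cauchy-Schwarz inequality, followed by Lemma~\ref{lem:convex}(i) and Jensen's inequality, gives
\[
\E\,d(\theta w\|-h'V)\ge\E\,d(\theta w\|-hw)-C\eta\theta^2\sigma^2\ge d(\theta\sigma\|-h\sigma)-C\eta\theta^2\sigma^2 .
\]
Since $d(\theta\sigma\|-h\sigma)\ge\theta^2\sigma^2/2$, we conclude that
\begin{equation}\label{eq:drift}
g_\beta(\theta)\ge(1-C\eta)\,d(\theta\sigma\|-h\sigma).
\end{equation}

If $\theta>\bar\theta$, then $\bar\theta^2=\lambda/\eps$, and we use the $\beta$ chosen for $\bar\theta$. The function $g_\beta$ is affine, because the law of $X$ is affine in $\theta$. It is nonpositive at $-h$ by \eqref{eq:valid} and positive at $\bar\theta$ by \eqref{eq:drift}, so it is increasing. Hence $g_\beta(\theta)\ge g_\beta(\bar\theta)\ge\lambda\sigma^2/(4\eps)$.

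\medskip\noindent{\bf The budget.}
Let $\tau$ be the number of answers collected for the task while it is in $M$. The increments $\log\rho_\beta$ are bounded, and they are at most $\log(2/(1-\sqrt{\lambda_0}))$. By Wald's identity, $g_\beta(\theta)>0$ implies
\[
\E[\tau\mid\theta]\le\frac{L+\log J+C}{g_\beta(\theta)} .
\]
Tasks with $\theta^2<\eps\lambda$ have probability at most $\eps$, and $\tau\le n_{\max}\le129/(\eps\lambda\sigma^2)$. They contribute at most $C/D$ to $\E\tau$. For the same reason, so does the event of a faulty gauge. Lemma~\ref{lem:convex}(ii) and Jensen's inequality, applied to $y=1/(\theta^2\sigma^2)$, give
\[
\E_{\cG}\Big[\frac1{d(|\theta|\sigma\|-h\sigma)}\Big]\le\frac1D .
\]
Combining these bounds, with $\tau=0$ after an abort,
\[
\E\tau\le(1+C\eta+C\eps)\,\frac{L+\log J+C}{D}.
\]

One pass of the loop with $N$ unlabeled tasks costs at most $(1+\eta)N+k$. The two loops therefore cost at most $(1+\eta)m$ times the last bound, plus $2kn_{\max}$. The calibrations are covered by Lemma~\ref{lem:cal}, and aborts contribute at most $CL/(\lambda\mu^2)$, as in Section~\ref{sec:ub}. Together with $2kn_{\max}$, these extra costs are at most
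\[
\frac{C}{\eta^4}\Big(\frac{L}{\lambda\lambda_*\sigma^4}+\frac1{\lambda^2\sigma^4}+\frac{L}{\lambda\mu^2}\Big)\le\frac{C}{\eta^4K}\cdot\frac{mL}{\lambda\sigma^2}.
\]
We have shown that, for $K\ge C\eta^{-5}$,
\[
\Gamma\le\frac{mL}{D}\Big[(1+C\eta+C\eps)\Big(1+\frac{\log J+C}{L}\Big)+\frac{C}{\eta^4K}\Big].
\]
Since $J\le L/\eta+2$, choosing $\eta$ small and then $K_0$ large proves the theorem. \qed

\subsection{Proof of Lemma \ref{lem:convex}}

Expanding the logarithms gives
\[
d(a\|-b)=\sum_{n\ge1}\frac{a^{2n}}{2n(2n-1)}+a\artanh b-\frac12\log(1-b^2).
\]
Thus $d(aw\|-bw)$ is a power series in $w^2$ with nonnegative coefficients, which proves (i).

For (ii), use $\frac1{2n(2n-1)}=\int_0^1(1-s)s^{2n-2}\,ds$. For $y>1$,
\[
d(y^{-1/2}\|-b)=\int_0^1\frac{1-s}{y-s^2}\,ds+\frac{\artanh b}{\sqrt y}-\frac12\log(1-b^2).
\]
The right side has the form $\int f_s(y)^{-1}\,\varpi(ds)$ for a finite positive measure $\varpi$, where the last two terms are atoms. Each $f_s(y)$ is one of the positive concave functions $y-s^2$, $\sqrt y$ and $1$. By the Cauchy-Schwarz inequality,
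\[
\frac1{d(y^{-1/2}\|-b)}=\min\Big\{\int\varphi(s)^2f_s(y)\,\varpi(ds)\;:\;\int\varphi\,d\varpi=1\Big\},
\]
with equality for $\varphi$ proportional to $1/f_s(y)$. A minimum of concave functions is concave, and continuity covers $y=1$. \qed

\section{Discussion}\label{sec:disc}

The rate $m\log(1/\eps)/(\lambda\sigma^2)$ extends to finite problems with arbitrarily heterogeneous tasks, without an oracle, under the three conditions \eqref{eq:three}. Batches must be long enough to score a worker. The crowd must be biased enough toward the truth to fix the global sign. Finally, the hardest tasks that matter must be numerous enough to share the cost of scoring. Outside these conditions the budget is given by \eqref{eq:psi}. As \eqref{eq:example} shows, the price per task can then fall substantially when more tasks are posted together at the same target error.

The results have limits. As in \cite{KO16}, the budget is an expectation and the moments of the priors are known. The lower bounds are minimax, and their least favorable crowd contains workers who are worse than random unless $\mu=\sigma$. A requester who can rule out such workers may do better. We have not optimized the numerical constants in the algorithms or tested them on data.

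It remains to find the exact constant when $K$ stays bounded, and the right dependence on $1-\lambda$ as $\lambda\to1$. The first question seems to require a scheme in which every answer serves both to score its worker and to label its task.

\end{document}
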